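# Sharp Spectral Bounds on the Dimension of Token Representations in Deep Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectrum-adaptive generalization bounds treat the Schatten quantities of Transformer weights as soft ranks. A true rank limits the dimension of the hidden representations, whereas a matrix of small soft rank can be invertible. We ask whether soft rank limits a dimension nonetheless. For the normalized Transformers of Sakai and Imaizumi (2026), we prove that after $O(\log(1/\delta))$ layers, at most $\delta^{-d-o(1)}$ tokens of any sequence are pairwise $\delta$ apart. The exponent $d$ solves a fixed-point equation in the singular values of the query-key, value, and feedforward matrices. The bound is independent of the hidden dimension and the token length, and it allows any Lipschitz activation. Under a condition on the value and feedforward gains, the exponent is optimal for Schatten classes to within one for the identity activation and two for ReLU. The proof rests on an information inequality showing that softmax attention behaves globally like a matrix of bounded nuclear norm.

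## 1 Introduction

A Transformer carries a sequence through its layers as a cloud of $T$ points in $\mathbb R^N$. Measurements on trained models indicate that hidden representations have intrinsic dimension far below $N$ (Valeriani et al., 2023; Viswanathan et al., 2025). Theory has mostly addressed the extreme case of rank collapse, in which the cloud shrinks to a point. Dong et al. (2021) prove collapse for small weights. Wu et al. (2024) and Joseph et al. (2025) show that normalization and skip connections can prevent it. These results do not say how large a surviving cloud can be.

Sakai and Imaizumi (2026) bound the generalization gap through the Schatten quantities $\|W\|_{\mathrm s,p}^p=\sum_i\sigma_i(W)^p$, with a separate index for each matrix. They interpret these quantities as soft ranks, and they leave low-dimensional activations aside as an additional, data-dependent structure. At $p=0$ the two notions are linked, because a rank bounds the dimension of the activations. For $p>0$ that link seems to disappear. *Does a soft rank still bound a dimension, and how do the three matrices of a block combine?*

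We show that it does, within every sequence. Suppose that the activation is $1$-Lipschitz and that the three matrix types satisfy $\|W^\star\|_{\mathrm s,p_\star}^{p_\star}\le C_{\mathrm s}^\star$. Then the dimension of the token cloud in deep layers is at most

$$
d=\prod_{\star\in\{QK,V,M\}}(C_{\mathrm s}^\star)^{w_\star},\qquad
w_\star=\frac{1/p_\star}{1+1/p_{QK}+1/p_V+1/p_M}. \tag{1}
$$

The exponents $w_\star$ sum to less than one. The remainder belongs to the softmax, which enters as a fourth matrix with Schatten index one and Schatten quantity one. The dimension therefore stays bounded even when the weights have full rank and only their spectral norms are controlled.

**Table 1.** The exponent $d$ when all three matrix types obey the same constraint. Without using the attention mechanism or the spectra, the available exponent is $N$. For $N\ge d$, each entry is attained to within one by the identity activation, provided $d\ge8$ in the first three rows and $S$ is large in the last.

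| Constraint | Dimension $d$ |
|---|---|
| $\Vert W\Vert_2\le C_2$ | $C_2^3$ |
| $\Vert W\Vert_F\le C_F$ | $C_F^{6/5}$ |
| $\Vert W\Vert_{\mathrm s,p}^p\le C_{\mathrm s}$ | $C_{\mathrm s}^{3/(p+3)}$ |
| $\sigma_i(W)=Si^{-\alpha}$ | $(1+o(1))(Se^\alpha)^{3/(3\alpha+1)}$ |

Our contributions are the following.

- We bound the dimension for every singular-value profile and give matching constructions (Theorems 3.1 and 3.2, Corollary 3.3).
- We prove an explicit bound at every depth, with Schatten indices chosen post hoc for each matrix (Theorem 3.4).
- We extend the result to multiple heads, damped skip connections, and causal masks (Theorems 3.5 and 3.6).
- We prove a dimension-free information inequality for softmax attention (Theorem 4.2).

Appendix A discusses earlier work and the origin of the tools.

## 2 Preliminaries

### 2.1 Notation

Vectors are rows, $\|\cdot\|$ is the Euclidean norm, and $\mathbb B$ is the closed unit ball. Logarithms are natural, and $\log^+=\max\{\log,0\}$. We write $\|W\|_{\mathrm s,\infty}=\|W\|_2=\sigma_1(W)$ and set $\sigma_i(W)=0$ for $i>N$. For real $d>0$, the geometric mean of the top $d$ singular values is

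$$
g_d(W)=\exp\Big(\frac1d\int_0^d\log\sigma_{\lceil u\rceil}(W)\,du\Big).
$$

It is nonincreasing in $d$. By monotonicity of the singular values and Jensen's inequality,

$$
\sigma_{\lceil d\rceil}(W)\le g_d(W)\le\min\big\{\|W\|_2,\ (\|W\|_{\mathrm s,p}^p/d)^{1/p}\big\}. \tag{2}
$$

### 2.2 Transformers

We use the architecture of Sakai and Imaizumi (2026), which follows Edelman et al. (2022). Let $\Pi(z)=z/\max\{1,\|z\|\}$, a $1$-Lipschitz map. Let $\phi:\mathbb R^N\to\mathbb R^N$ be $L_\phi$-Lipschitz with $L_\phi>0$. Both act rowwise. A block with weights $W^{QK},W^V,W^M\in\mathbb R^{N\times N}$ is

$$
X\mapsto\Pi\Big(\phi\big(\Pi(\operatorname{SoftMax}(XW^{QK}X^\top)XW^V)\big)W^M\Big).
$$

The output of layer $\ell$ is $X^{(\ell)}\in\mathbb R^{T\times N}$. We assume that the rows of the input $X^{(0)}$ lie in $\mathbb B$, as the rows of all later layers do.

For finitely many keys $y_t\in\mathbb B$, define

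$$
\pi_a(t)=\frac{e^{\langle a,y_t\rangle}}{\sum_{t'}e^{\langle a,y_{t'}\rangle}},\qquad F(a)=\sum_t\pi_a(t)y_t .
$$

With the rows of $X$ as keys, the block sends each row $z$ to

$$
\Psi(z)=\Pi\big(\phi(\Pi(F(zW^{QK})W^V))W^M\big). \tag{3}
$$

The Jacobian of $F$ at $a$ is the covariance $\Sigma(a)$ of the keys under $\pi_a$. In particular, $\operatorname{tr}\Sigma(a)\le1$ and $F$ is $1$-Lipschitz.

### 2.3 Dimension of token representations

Let $\mathcal M(Z,\delta)$ be the largest number of rows of $Z$ with pairwise distances at least $\delta$. We measure dimension by the exponent of this number in $1/\delta$, uniformly over the token length.

A block *sustains dimension $k$* if there is $c>0$ with the following property. For every $L$ and every $\delta\in(0,1]$, the $L$-fold repetition of the block has an input, of some length, with $\mathcal M(X^{(L)},\delta)\ge c\delta^{-k}$.

## 3 Spectrum-adaptive dimension bounds for Transformers

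**Theorem 3.1 (Dimension bound).** *Let $d,C>0$. Suppose that all weights have spectral norm at most $C$ and that every layer satisfies*

$$
L_\phi\,g_d(W^{QK})\,g_d(W^V)\,g_d(W^M)\le d. \tag{4}
$$

*Then, for every input, every $\delta\in(0,1]$, and every $L\ge2\log(e/\delta)$,*

$$
\mathcal M(X^{(L)},\delta)\le K\Big(\frac{\log(e/\delta)}{\delta}\Big)^d, \tag{5}
$$

*where $K$ depends only on $d$, $C$, and $L_\phi$.*

The left side of (4) is nonincreasing in $d$, so the condition defines a critical value. The next theorem shows that this value is the correct threshold, spectrum by spectrum.

**Theorem 3.2 (Sharpness).** *Let $\phi$ be the identity. Prescribe the singular values of the three matrices, and let $k\le N$ be a positive integer such that (4) fails at $d=k$. Let $\beta,\nu,\mu$ be the $k$-th singular values of $W^{QK},W^V,W^M$, and suppose*

$$
\mu\ge1,\qquad \nu\mu\sinh\beta\ge\cosh\beta+k-1. \tag{6}
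$$

*Then some block with exactly these singular values sustains dimension $k$.*

Some condition on the value and feedforward gains is necessary. If $\|W^V\|_2\|W^M\|_2<1$, all tokens tend to zero whatever $W^{QK}$ is.

Now consider the source classes $\|W^\star\|_2\le C_2^\star$, $\|W^\star\|_{\mathrm s,p_\star}^{p_\star}\le C_{\mathrm s}^\star$ with $p_\star>0$. Either constraint may be omitted. Put

$$
s_\star(d)=\min\{C_2^\star,(C_{\mathrm s}^\star/d)^{1/p_\star}\},
$$

and let $d^*$ be the unique solution of $L_\phi\prod_\star s_\star(d^*)=d^*$.

**Corollary 3.3 (Schatten classes).** *Every Transformer in this class satisfies (5) with $d=d^*$. Conversely, let $L_\phi=1$ and $k=\lceil d^*\rceil-1$. Suppose that $4\le k\le N$ and*

$$
\min\{s_M(k),\ s_V(k)s_M(k)\}\ge\frac{k}{k-3}. \tag{7}
$$

*Then the class sustains dimension $k$ with the identity activation, and dimension $k-1$ with ReLU.*

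The following bound has explicit constants and needs no assumption on depth or weights.

**Theorem 3.4 (Post hoc bound).** *For indices $\boldsymbol p\in(0,\infty]^{3L}$, put*

$$
P=L+\sum_{\ell,\star}\frac1{p^{\star,(\ell)}},\qquad
\Gamma=L_\phi^L\prod_{\ell,\star}\|W^{\star,(\ell)}\|_{\mathrm s,p^{\star,(\ell)}} .
$$

*For every input and every $\delta>0$,*

$$
\log\mathcal M(X^{(L)},\delta)\le\log4+2\inf_{\boldsymbol p}P\,(3\Gamma/\delta)^{1/P}.
$$

We give two extensions of the architecture.

**Theorem 3.5 (Heads and damped skip connections).** *Let $0\le\lambda<1$ and $\gamma,C>0$. Suppose that each layer has the form*

$$
X\mapsto\psi\Big(\lambda X+\sum_{j=1}^H\operatorname{SoftMax}(XA_jX^\top)XB_j\Big),
$$

*where $\psi:\mathbb R^N\to\mathbb B$ is $1$-Lipschitz, $\|A_j\|_2\le C$, and $\sum_j\|A_j\|_2\|B_j\|_2\le\gamma$. Then (5) holds with*

$$
d=\frac{\gamma}{1-\lambda}
$$

*for $L\ge2\log(e/\delta)/(1-\lambda)$, and $K$ depends only on $\lambda,\gamma,H,C$. For every positive integer $k<d$ with $k\le N$, a layer of this form sustains dimension $k$.*

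A larger Lipschitz constant of $\psi$ can be absorbed into $\lambda$ and the $B_j$. At $\lambda=1$ a layer can be the identity, so no bound independent of $N$ is possible.

**Theorem 3.6 (Causal attention).** *Under the assumptions of Theorem 3.1, with a causal mask in every layer,*

$$
\mathcal M(X^{(L)},\delta)\le K\log(eT)\Big(\frac{\log(e/\delta)}{\delta}\Big)^{d+1}.
$$

## 4 Proof outline

A covering argument that loses a constant factor in each layer changes the exponent in (5). We avoid this loss by tracking mutual information.

Fix the input and the weights, and let $\tau$ be a random position in $[T]$. For a matrix $Z$ with rows $z_t$ and a random element $U$, define

$$
\operatorname{err}(Z\mid U)^2=\mathbb E\big\|z_\tau-\mathbb E[z_\tau\mid U]\big\|^2,\qquad
R(Z,\epsilon)=\inf\{I(\tau;U):\operatorname{err}(Z\mid U)\le\epsilon\}.
$$

We write $\operatorname{err}(Z)$ when $U$ is constant.

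Say that $Z\to Z'$ has *ratio $\theta$ and cost $c(v)=c_0+c_1\sqrt v$*, where $c_0,c_1\ge0$, if for **every** law of $\tau$ there is $U$ such that

$$
\operatorname{err}(Z'\mid U)\le\theta v,\qquad I(\tau;U)\le c(v),\qquad\text{where }v=\operatorname{err}(Z).
$$

Along a composition, ratios multiply and costs add (Lemma B.1). A rowwise $\theta$-Lipschitz map has ratio $\theta$ and cost zero, so nonsmooth activations cause no difficulty.

### 4.1 Linear maps

**Proposition 4.1.** *For every $\theta>0$, the step $Z\to ZW$ has ratio $\theta$ and cost $\sum_i\log^+(\sigma_i(W)/\theta)$.*

Since $\log^+u\le u/e$, a matrix of nuclear norm one has cost at most $1/(e\theta)$.

### 4.2 Softmax attention

The Jacobian of $F$ has nuclear norm at most one, but its eigenvectors vary with the query. The next theorem shows that $F$ nevertheless obeys the linear bound globally, up to a factor $e$.

**Theorem 4.2 (Information inequality for softmax).** *For any keys in $\mathbb B$, any matrix $A$ of queries, and any $\theta>0$, the step $A\to F(A)$ has ratio $\theta$ and cost $1/\theta$.*

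*Proof idea.* First reveal the query with Gaussian noise. This determines the attention distribution up to a small relative entropy. Then reveal keys sampled from the true attention distribution. The first step makes these samples cheap, and their average estimates the output.

At fine scales we recover the factor $e$. We state this in the generality needed for Theorem 3.5.

**Proposition 4.3.** *Let $\Phi(z)=\lambda z+\sum_{j\le H}F(zA_j)B_j$, with parameters as in Theorem 3.5. Then $Z\to\Phi(Z)$ has ratio $e^{\lambda-1}$ and cost $\gamma+K\sqrt v$, where $K$ depends only on $\lambda,\gamma,H,C$.*

Taking $\lambda=0$, $H=1$, $A_1=I$, and $B_1=dI$ gives

$$
A\to F(A)\ \text{ has ratio }\ \frac1{ed}\ \text{ and cost }\ d+K(d)\sqrt v. \tag{8}
$$

### 4.3 Composition and lower bounds

Under (4), each block reduces the error by a factor $\rho\le1/e$ at cost $d\log(1/\rho)+O(\sqrt v)$. The remainders are summable over layers, and Fano's inequality converts the total into (5).

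For the lower bounds, we fill most of the sequence with anchor tokens that the block preserves. The anchors create a repelling fixed point. The remaining tokens spread out from this point and fill a ball.

## 5 Examples

**Example 5.1 (Schatten constraints).** With $L_\phi=1$ and no separate spectral constraints, $d^*$ is given by (1). If all three matrix types share the same constraints, then $s_\star(d^*)=(d^*)^{1/3}$. Condition (7) therefore holds whenever $d^*\ge8$. This gives the first three rows of Table 1.

**Example 5.2 (Polynomial decay).** Let $L_\phi=1$ and $\sigma_i=Si^{-\alpha}$ for all three matrices. Stirling's formula gives $g_d\sim S(e/d)^\alpha$, which yields the last row of Table 1 as $S\to\infty$. At the largest integer $k$ below the threshold, $\sigma_k\sim e^{-\alpha}k^{1/3}$. Hence (6) holds for large $S$.

**Example 5.3 (Tokens at constant distance).** Consider the class of Corollary 3.3 with the identity activation. Apply Theorem 3.4 to the last layer, using $p_\star$ or $\infty$ according to which term defines $s_\star(d^*)$. This gives

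$$
\log\mathcal M(X^{(L)},1)\le\log4+6\Big(1+\sum_\star1/p_\star\Big)d^*.
$$

For the converse, let $1\le k=\lfloor d^*/2\rfloor\le N$. Take the weights $\beta I_k,\nu I_k,\mu I_k$, padded with zeros, where $(\beta,\nu,\mu)=(s_{QK}(k),s_V(k),s_M(k))$. Assume $\mu\ge1$ and $\nu\mu\ge2$, and use the cube $\{\pm k^{-1/2}\}^k$ as input.

Each vertex $x$ satisfies $F(\beta x)=\tanh(\beta/k)x$. Since $\beta\nu\mu\ge2k$ and $\tanh u\ge u/(1+u)$, we have $\nu\mu\tanh(\beta/k)\ge1$. Thus every layer fixes the cube. By the Gilbert–Varshamov bound, it has at least $e^{k/8}$ vertices at pairwise distances at least one.

The number of tokens that can be kept apart is therefore $e^{\Theta(d^*)}$. For instance, if $\|W^V\|_2,\|W^M\|_2\le2$, then

$$
\|W^{QK}\|_{\mathrm s,p}\asymp_p(\log m)^{1+1/p}
$$

is necessary and sufficient to keep $m$ tokens at pairwise distances at least one. On tasks that require this for all tokens, the Schatten quantities in a generalization bound must grow with $T$.

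**Example 5.4 (Token-level generalization).** Fix a sequence and freeze $L$ layers satisfying Theorem 3.1. Draw $m$ labeled positions independently. Train $L'$ further blocks with spectral norms at most $C$, together with a readout of norm at most one.

By (3), every resulting predictor is bounded by one and is a $\Lambda$-Lipschitz function of the corresponding row of $X^{(L)}$, where $\Lambda=(L_\phi C^3)^{L'}$. Rounding the rows to a maximal $\delta$-separated set bounds the Rademacher complexity by

$$
\Lambda\delta+\sqrt{\mathcal M(X^{(L)},\delta)/m}.
$$

Take $\delta=m^{-1/(d+2)}$ and suppose $L\ge2\log(e/\delta)$. For a bounded Lipschitz loss, the generalization gap over positions is then $\tilde O((1+\Lambda)m^{-1/(d+2)})$ with high probability (Bartlett and Mendelson, 2002). Neither $N$ nor $T$ appears. This concerns sampling within a sequence, so it complements the sequence-level bounds of Sakai and Imaizumi (2026).

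## 6 Conclusion

Soft ranks bound an actual dimension of the token representations. This dimension is the fixed point of the product of the three spectral gains, and the softmax keeps it bounded even for flat spectra.

The results have limits. They concern the metric dimension within one sequence, rather than linear rank or the dimension of a whole dataset. Full-strength residual paths are excluded, and without further assumptions they must be. Sharpness for the three-matrix block is proved under (6) or (7), using inputs that depend on $L$ and $\delta$. We do not claim that the causal exponent is optimal, and we have not estimated the constants on trained models.

## A Additional related work

### A.1 Token geometry in Transformers

Dong et al. (2021) and Geshkovski et al. (2023) establish collapse or clustering under assumptions on the size or form of the weights. Wu et al. (2024) construct normalized equilibria of every linear rank. Joseph et al. (2025) give a sufficient skip strength for avoiding collapse. Our theorems quantify the regime between collapse and full dimension.

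Chen et al. (2025) identify the critical attention scale $\log T$ for identity weights and nearly simplicial tokens, and they bound Frobenius norms of the attention Jacobian. Example 5.3 gives the necessary scale for arbitrary tokens and every Schatten index. Sui et al. (2026) bound the approximate rank of an attention matrix in terms of a given dimension of the token geometry. Here the dimension is derived from the weights. We know of no earlier sharp bound on it that is uniform in $N$ and $T$.

### A.2 Dimension of attractors and information-theoretic tools

The quantity $g_d^{\,d}$ is the singular value function of Douady and Oesterlé (1980), which is closely related to the dimension of Kaplan and Yorke (1979). Fadera (2025) studies attractor dimension for recurrent networks. Combined with the elementary bound $\operatorname{tr}\Sigma(a)\le1$, this theory suggests condition (4). The classical theorem, however, concerns invariant sets of smooth maps. We need nonsmooth maps that change with the input, at finite depth and with constants independent of $N$.

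Measuring dimension by rate and distortion follows Kawabata and Dembo (1994). Proposition 4.1 uses Shannon's Gaussian test channel and parallels the data-rate theorem of control theory (Tatikonda and Mitter, 2004). Theorem 4.2 combines two known devices: Maurey's sampling argument (Pisier, 1981), and noisy Gaussian observation as used in stochastic localization (Eldan, 2020; El Alaoui and Montanari, 2022). Used alone, each gives a quadratic dependence on the inverse accuracy. Their combination gives the linear dependence that we need.

## B Mathematical preliminaries

We use the chain rule, Fano's inequality, and the following standard facts (Cover and Thomas, 2006).

- If $U_1,\dots,U_k$ are independent given $\tau$, then $I(\tau;U_1,\dots,U_k)\le\sum_iI(\tau;U_i)$.
- For any kernel $Q$, we have $I(\tau;U\mid U')\le\mathbb E\operatorname{KL}(P_{U\mid\tau,U'}\Vert Q_{U'})$.
- Observing a scalar of variance $\omega$ in independent Gaussian noise of variance $n$ reveals at most $\frac12\log(1+\omega/n)$ nats.

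The quantity $\operatorname{err}(\cdot\mid U)$ is a seminorm. It does not increase when more is revealed, and it is at most the root mean square error of any estimator based on $U$.

**Lemma B.1.** *If $Z\to Z'$ has ratio $\theta$ and cost $c$, then $R(Z',\theta\epsilon)\le R(Z,\epsilon)+c(\epsilon)$.*

*Proof.* Let $\operatorname{err}(Z\mid U)\le\epsilon$. We may assume that $U$ takes finitely many values. Indeed, apply Carathéodory's theorem to the vector consisting of the posterior of $\tau$, its entropy, and the posterior variance of $z_\tau$. This produces a finite-valued variable with the same marginal of $\tau$, information, and error.

Let $v_u$ be the value of $\operatorname{err}(Z)$ under the law of $\tau$ given $U=u$. Then $\mathbb Ev_U^2\le\epsilon^2$. Given $U=u$, generate $U'$ by applying the hypothesis to this conditional law. We obtain $\operatorname{err}(Z'\mid U,U')\le\theta\epsilon$. By the chain rule and Jensen's inequality,

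$$
I(\tau;U,U')\le I(\tau;U)+\mathbb Ec(v_U)\le I(\tau;U)+c(\epsilon).\qquad\square
$$

**Lemma B.2.** *Let $\tau$ be uniform on $m$ rows of $Z$ with pairwise distances at least $\delta$. Then*

$$
(1-4\epsilon^2/\delta^2)\log m\le R(Z,\epsilon)+\log2 .
$$

*Proof.* Suppose $\operatorname{err}(Z\mid U)\le\epsilon$. Estimate $\tau$ by the nearest of the $m$ rows to $\mathbb E[z_\tau\mid U]$. A mistake requires an error of at least $\delta/2$, which has probability at most $4\epsilon^2/\delta^2$. Apply Fano's inequality. $\square$

## C Rate-distortion bounds

In each proof, the case $v=0$ is trivial.

### C.1 Proof of Proposition 4.1

By scaling, take $\theta=1$. The singular value decomposition gives $W=EO$, where $\|O\|_2\le1$, $E\succeq I$ is symmetric, and $\log\det E=\sum_i\log^+\sigma_i(W)$. It suffices to treat $Z\to ZE$.

Let $S$ be the covariance of $z_\tau$, with nonzero eigenvalues $\omega_1\ge\dots\ge\omega_r$. Their sum is $v^2$. The covariance $ESE$ of $z_\tau E$ also has rank $r$, and its nonzero eigenvalues are $\omega_i'=\sigma_i(S^{1/2}E)^2\ge\omega_i$. Horn's inequality, $\prod_{i\le r}\sigma_i(AB)\le\prod_{i\le r}\sigma_i(A)\sigma_i(B)$, gives

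$$
\prod_{i\le r}\frac{\omega_i'}{\omega_i}\le(\det E)^2 .
$$

Use an eigenbasis of $ESE$. Whenever $\omega_i'>\omega_i$, reveal coordinate $i$ of $z_\tau E$ in independent Gaussian noise of variance $\omega_i\omega_i'/(\omega_i'-\omega_i)$. The best affine estimator of this coordinate has mean square error $\omega_i$, and the information is at most $\frac12\log(\omega_i'/\omega_i)$. If $\omega_i'=\omega_i$, the same bounds hold with nothing revealed.

The total squared error is at most $v^2$, and the total information is at most $\log\det E$. $\square$

### C.2 Proof of Theorem 4.2

Put $k=\lfloor(\theta v)^{-2}\rfloor$. If $k=0$, reveal nothing, since $\operatorname{err}(F(A))\le1<\theta v$.

Otherwise put $\rho^2=v/\sqrt k$. Let $\tilde a=a_\tau+\rho\zeta$, where $\zeta$ is an independent standard Gaussian vector. Given $(\tau,\zeta)$, draw $t_1,\dots,t_k$ independently from $\pi_{a_\tau}$. Set $U=(\tilde a,t_1,\dots,t_k)$.

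Comparison with the Gaussian law $\mathcal N(\mathbb Ea_\tau,\rho^2I)$ gives

$$
I(\tau;\tilde a)\le\frac{v^2}{2\rho^2}.
$$

For every fixed $a$,

$$
\operatorname{KL}(\pi_a\Vert\pi_{a+\rho\zeta})
=\log\sum_t\pi_a(t)e^{\rho\langle\zeta,y_t\rangle}-\rho\langle\zeta,F(a)\rangle .
$$

By Jensen's inequality and $\|y_t\|\le1$, its expectation over $\zeta$ is at most $\rho^2/2$. Comparison with $\pi_{\tilde a}^{\otimes k}$ therefore gives $I(\tau;t_1,\dots,t_k\mid\tilde a)\le k\rho^2/2$. Hence

$$
I(\tau;U)\le\frac{v^2}{2\rho^2}+\frac{k\rho^2}{2}=v\sqrt k\le\frac1\theta .
$$

Estimate $f=F(a_\tau)$ by $(k+1)^{-1}\sum_iy_{t_i}$. Given $\tau$, the mean square error is at most

$$
\frac{k(1-\|f\|^2)+\|f\|^2}{(k+1)^2}\le\frac1{k+1}\le(\theta v)^2.\qquad\square
$$

### C.3 Proof of Proposition 4.3

Put $\theta=e^{\lambda-1}$ and $\kappa=\theta-\lambda>0$.

*A global bound.* Apply Theorem 4.2 to each head with ratio $\kappa/\gamma$, independently given $\tau$. The error of $\Phi(Z)$ is at most

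$$
\lambda v+\frac\kappa\gamma\sum_j\|A_j\|_2\|B_j\|_2\,v\le\theta v .
$$

Thus $Z\to\Phi(Z)$ has ratio $\theta$ and cost $c'=H\gamma/\kappa$.

*The linearization.* At any point $z$, the Jacobian is $J=\lambda I+J_0$, where $J_0=\sum_jA_j\Sigma(zA_j)B_j$ has nuclear norm at most $\gamma$. Write $u_i=\sigma_i(J_0)$, so that $\sigma_i(J)\le\lambda+u_i$.

Let $\theta'\in[\theta-\kappa/2,\theta]$. The inequality $\sigma_i(J)>\theta'$ forces $u_i>\kappa/2$, so it holds for at most $2\gamma/\kappa$ indices. For these indices, $\log x\le x-1$ gives

$$
\log\frac{\sigma_i(J)}{\theta'}\le u_i+\log\frac\theta{\theta'}\le u_i+\frac{2(\theta-\theta')}\kappa .
$$

Consequently,

$$
\sum_i\log^+\frac{\sigma_i(J)}{\theta'}\le\gamma+\frac{4\gamma}{\kappa^2}(\theta-\theta'). \tag{9}
$$

The second derivative of $F$ along $\xi$ is $\mathbb E_{\pi_a}[\langle\xi,y-F(a)\rangle^2(y-F(a))]$. Its norm is at most $2\|\xi\|^2$. Taylor's theorem yields

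$$
\|\Phi(z+\xi)-\Phi(z)-\xi J\|\le\gamma C\|\xi\|^2. \tag{10}
$$

*Combining the bounds.* Put $r=\sqrt v$. If $\gamma Cr>\kappa/2$, the global bound suffices, because $c'\le(2c'\gamma C/\kappa)\sqrt v$.

Otherwise, take $J$ at $\mathbb Ez_\tau$, and set $\xi=z_\tau-\mathbb Ez_\tau$ and $\theta'=\theta-\gamma Cr$. The event $\mathcal E=\{\|\xi\|>r\}$ has probability $b\le v$. Reveal whether it occurs, and then proceed under the corresponding conditional law.

- On $\mathcal E$, use the global bound.
- On its complement, use Proposition 4.1 for $J$ with ratio $\theta'$. The remainder in (10) is at most $\gamma Cr\|\xi\|$ there.

In both cases the conditional error is at most $\theta$ times the conditional root mean square of $\|\xi\|$. The total error is therefore at most $\theta v$.

The indicator of $\mathcal E$ has entropy at most $2\sqrt b$. By (9), the total information is at most

$$
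2\sqrt b+bc'+\gamma+\frac{4\gamma^2C}{\kappa^2}r
\le\gamma+\Big(2+c'+\frac{4\gamma^2C}{\kappa^2}\Big)\sqrt v.\qquad\square
$$

## D Proofs of the main results

### D.1 Iteration over layers

Fix $\delta\in(0,1]$, and put $h=\log(e/\delta)$ and $\epsilon_*=\delta/(4\sqrt{1+h})$.

**Lemma D.1.** *Let $a,\rho_0>0$, $L\ge2h/a$, and $0\le\Delta\le(1-e^{-a})\epsilon_*$. Suppose that, for every law of $\tau$ on a set $\mathcal T\subset[T]$, every $\ell$, and every $\epsilon>0$,*

$$
R(X^{(\ell)},\rho_\ell\epsilon+\Delta)\le R(X^{(\ell-1)},\epsilon)+d\log(1/\rho_\ell)+K_1\sqrt\epsilon, \tag{11}
$$

*where $\rho_\ell\in[\rho_0,e^{-a}]$. Then the rows of $X^{(L)}$ indexed by $\mathcal T$ satisfy (5), with $K=K(d,a,\rho_0,K_1)$.*

*Proof.* We have $\log(1/\epsilon_*)\le2h\le aL$. Let $m$ be the least integer such that the product of the last $m$ ratios is at most $\epsilon_*$. Then $m\le\min\{L,2h/a+1\}$, and this product is at least $\rho_0\epsilon_*$.

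Start from $R(X^{(L-m)},1)=0$ and iterate (11). After $i$ steps the error is at most $e^{-ai}+\epsilon_*$, and after $m$ steps it is at most $2\epsilon_*$. Since $m\sqrt{\epsilon_*}$ is bounded in terms of $a$,

$$
R(X^{(L)},2\epsilon_*)\le d\log\frac1{\rho_0\epsilon_*}+K_1\sum_{i<m}\big(e^{-ai/2}+\sqrt{\epsilon_*}\big)
\le d\log\frac1\delta+\frac d2\log(1+h)+K_2 .
$$

Apply Lemma B.2 to a largest $\delta$-separated family of these rows, and call its size $\mathcal M$. Using $h\ge\max\{1,\log(1/\delta)\}$,

$$
\log\mathcal M\le\Big(1+\frac1h\Big)\big(R(X^{(L)},2\epsilon_*)+\log2\big)
\le d\log\frac1\delta+d\log(2h)+K_3.\qquad\square
$$

### D.2 Upper bounds

*Proof of Theorem 3.1.* Enlarge $C$ so that $L_\phi C^3\ge d$. In each layer, (4) lets us choose $s_\star\in[g_d(W^\star),C]$ with $L_\phi\prod_\star s_\star=d$. Each $s_\star$ is at least $s_0=d/(L_\phi C^2)$.

Put $j=\lceil d\rceil$. Because $j-1<d$, there is $\theta_0\in(0,s_0]$ such that

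$$
(j-1)\log(C/\theta_0)\le d\log(s_0/\theta_0).
$$

Set $\theta_\star=\max\{\sigma_j(W^\star),\theta_0\}$. By (2), $\theta_\star\le s_\star$. We claim that

$$
\sum_i\log^+\frac{\sigma_i(W^\star)}{\theta_\star}\le d\log\frac{s_\star}{\theta_\star}. \tag{12}
$$

If $\theta_\star=\sigma_j(W^\star)$, the left side equals $d\log(g_d(W^\star)/\theta_\star)$. Otherwise it is at most $(j-1)\log(C/\theta_0)$. Both cases give (12).

The keys of layer $\ell$ are the rows of $X^{(\ell-1)}$. They lie in $\mathbb B$ and do not depend on $\tau$. Apply Lemma B.1 along (3), using Proposition 4.1 for the matrices and (8) for $F$. The total ratio is

$$
\rho_\ell=\frac{L_\phi}{ed}\prod_\star\theta_\star=\frac1e\prod_\star\frac{\theta_\star}{s_\star}\in\Big[\frac{\theta_0^3}{eC^3},\frac1e\Big].
$$

Starting from error $\epsilon$, the total cost is at most

$$
d\sum_\star\log\frac{s_\star}{\theta_\star}+d+K(d)\sqrt{C\epsilon}
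=d\log\frac1{\rho_\ell}+K_1\sqrt\epsilon .
$$

Lemma D.1 applies with $a=1$ and $\Delta=0$. $\square$

*Proof of Theorem 3.4.* Fix $\boldsymbol p$. If $\Gamma=0$, all output rows coincide. Otherwise put $k=(3\Gamma/\delta)^{1/P}$.

For a matrix with finite index $p$, use Proposition 4.1 with $\theta=\|W\|_{\mathrm s,p}k^{-1/p}$. Since $\log^+u\le u^p/p$, the cost is at most $k/p$. For $p=\infty$, the ratio $\|W\|_2$ has cost zero. For each softmax, use Theorem 4.2 with ratio $1/k$ and cost $k$.

The total ratio is $\Gamma k^{-P}=\delta/3$, and the total cost is at most $kP$. Thus $R(X^{(L)},\delta/3)\le kP$ for every law of $\tau$. Lemma B.2 gives $\frac59\log\mathcal M\le kP+\log2$, which implies the claim. $\square$

*Proof of the upper bound in Theorem 3.5.* Proposition 4.3 and Lemma B.1 give (11) with $\rho_\ell=e^{\lambda-1}$ and $\Delta=0$, because $\gamma=d(1-\lambda)$. Apply Lemma D.1 with $a=1-\lambda$. $\square$

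*Proof of Theorem 3.6.* Put $\eta=\min\{1,\epsilon_*/(4L_\phi C^2e^{2C})\}$. Partition the positions by the intervals $[(1+\eta)^i,(1+\eta)^{i+1})$. There are at most $1+2\eta^{-1}\log T$ nonempty parts.

Consider one part, with first position $t_0$. All logits lie in $[-C,C]$, so each token in this part gives total weight at most $e^{2C}\eta$ to keys after $t_0$. Using only the first $t_0$ keys therefore changes its block output by at most

$$
\Delta=2L_\phi C^2e^{2C}\eta\le\epsilon_*/2 .
$$

With these keys, one map of the form (3) acts on the whole part. The proof of Theorem 3.1 and the triangle inequality then give (11) with this $\Delta$ and $a=1$. Apply Lemma D.1 to each part and sum, using $\eta^{-1}\le Kh/\delta$. $\square$

### D.3 Lower bounds

**Lemma D.2.** *Let $\mathcal A\subset\mathbb B$ be finite, and let $\Psi$ be the token map of a layer when its keys are the elements of $\mathcal A$. Suppose that:*

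1. *$\Psi$ permutes $\mathcal A$.*
2. *$\Psi$ fixes a point $z_0$ with $\|z_0\|<1$. Near $z_0$, it is smooth and preserves a $k$-dimensional affine subspace through $z_0$.*
3. *On that subspace, some power $J^m$ of the Jacobian at $z_0$ equals $\chi I$ with $\chi>1$.*

*Then the layer sustains dimension $k$.*

*Proof.* On the subspace, $\Psi^m$ has a contracting local inverse at $z_0$. Hence a small $k$-dimensional ball $\mathcal D\subset\mathbb B$ around $z_0$ satisfies $\mathcal D\subset\Psi^m(\mathcal D)$. For every $L$, it follows that

$$
\mathcal D\subset\Psi^{mL}(\mathcal D)\subset\Psi^L(\mathbb B).
$$

By volume, $\mathcal D$ contains at least $c\delta^{-k}$ points at pairwise distances at least $2\delta$, where $c$ depends only on $\mathcal D$. Choose a preimage in $\mathbb B$ of each point under $\Psi^L$. Form the input from these preimages and $n$ copies of each element of $\mathcal A$.

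Logits are bounded, so the non-anchor tokens receive total attention $O(1/n)$. Copies of an anchor remain equal, and $\Psi$ permutes the anchors. Induction on $\ell\le L$ shows that each row of $X^{(\ell)}$ converges, as $n\to\infty$, to the image of its input row under $\Psi^\ell$. For large $n$, the chosen tokens are $\delta$-separated in $X^{(L)}$. $\square$

In the constructions below, all tokens lie in the first $k$ coordinates.

*Proof of Theorem 3.2.* Let $D_\star$ be the diagonal matrices of prescribed singular values. Let $S$ shift the first $k$ coordinates cyclically and fix the others. Take

$$
W^{QK}=D_{QK},\qquad W^V=D_V,\qquad W^M=D_MS,\qquad \mathcal A=\{\pm e_1,\dots,\pm e_k\}.
$$

For these keys,

$$
F(a)=\frac{(\sinh a_1,\dots,\sinh a_k)}{\sum_{i\le k}\cosh a_i}. \tag{13}
$$

Write $\beta_i,\nu_i,\mu_i$ for the $i$-th singular values. Before the last normalization, the anchor $\pm e_i$ becomes $\pm e_iS$ multiplied by

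$$
\mu_i\min\Big\{1,\frac{\nu_i\sinh\beta_i}{\cosh\beta_i+k-1}\Big\}.
$$

This factor is nondecreasing in each of $\beta_i,\nu_i,\mu_i$, so (6) makes it at least one. Thus $\Psi$ permutes $\mathcal A$.

The origin is fixed, and both normalizations are inactive near it. On $\mathbb R^k$, the Jacobian there is $J=k^{-1}D_{QK}D_VD_MS$. Hence

$$
J^k=\Big(\prod_{i\le k}\frac{\beta_i\nu_i\mu_i}{k}\Big)I .
$$

The factor exceeds one because (4) fails at $k$. Apply Lemma D.2. $\square$

*Proof of Corollary 3.3.* The upper bound follows from (2) and Theorem 3.1.

For the converse, put $(\beta,\nu,\mu)=(s_{QK}(k),s_V(k),s_M(k))$ and $G=\nu\mu$. Then $G\beta\ge d^*>k$, and (7) gives $G,\mu\ge k/(k-3)$.

*Identity activation.* Take the first $k$ singular values of the three matrices to be $\beta,\nu,\mu$, respectively, and the rest zero. These matrices belong to the class. Since $3/\beta<3G/k\le G-1$, we have $G\ge1+3/\beta$. Moreover,

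$$
\Big(1+\frac3\beta\Big)(\sinh\beta-\beta)-(\cosh\beta-1)
=1-\beta-e^{-\beta}+\frac3\beta(\sinh\beta-\beta)\ge-\frac{\beta^2}2+\frac{\beta^2}2=0 .
$$

Therefore $G\sinh\beta\ge G\beta+\cosh\beta-1>k+\cosh\beta-1$, and Theorem 3.2 applies.

*ReLU.* Let $u=(1/k,\dots,1/k)\in\mathbb R^k$ and $\mathcal A=\{e_1,\dots,e_k\}$. Take

$$
W^{QK}=\beta I_k,\qquad W^V=\nu\big(I_k-(1-G^{-1})k\,u^\top u\big),\qquad W^M=\mu I_k,
$$

padded with zeros. The matrix $W^V$ has rank $k$ and spectral norm $\nu$, so the block belongs to the class.

Put $\eta=(e^\beta-1)/(e^\beta+k-1)$. Using $\beta>k/G$ and $G\ge k/(k-2)$,

$$
(G-1)(e^\beta-1)\ge(G-1)\frac kG\Big(1+\frac k{2G}\Big)\ge k .
$$

Equivalently, $\eta\ge1/G$. For an anchor,

$$
F(\beta e_i)W^V=\nu\big(\eta e_i-(\eta-G^{-1})u\big).
$$

Its $i$-th coordinate $x$ is at least $\max\{1/\mu,\ \nu\eta(1-1/k)\}$. The other coordinates lie in $[-x/(k-1),0]$, so the vector has norm at most $x\sqrt{k/(k-1)}$. After normalization, ReLU, and multiplication by $\mu$, it becomes a multiple of $e_i$ with coefficient at least

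$$
\min\{\mu x,\ \mu\sqrt{(k-1)/k}\}\ge1 .
$$

Thus every anchor is fixed.

At $z=u$, the head output is $u/\mu$, whose first $k$ coordinates are positive. Both normalizations are inactive there. Near $u$, we therefore have

$$
\Psi(z)=G\operatorname{SoftMax}(\beta z)-(G-1)u .
$$

This map fixes $u$ and preserves the hyperplane $\sum_{i\le k}z_i=1$ in $\mathbb R^k$. Its Jacobian at $u$ on that hyperplane is $(G\beta/k)I$, and $G\beta>k$. Lemma D.2 gives dimension $k-1$. $\square$

*Proof of the lower bound in Theorem 3.5.* Use one nonzero head, with $A_1=\beta I_k$ and $B_1=(\gamma/\beta)I_k$. Take $\psi=\Pi$ and the anchors $\pm e_1,\dots,\pm e_k$.

By (13), the Jacobian at the origin is $(\lambda+\gamma/k)I$. This factor exceeds one because $k<d$. Before normalization, each anchor is multiplied by

$$
\lambda+\frac{\gamma\sinh\beta}{\beta(\cosh\beta+k-1)},
$$

which tends to $\lambda+\gamma/k$ as $\beta\downarrow0$. For sufficiently small $\beta\le C$, every anchor is therefore fixed. Lemma D.2 completes the proof. $\square$
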